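# Learning Sparse Tensor Models of Bounded Dependence without Learning Their Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse tensor processes draw the indices of the observed entries from a mixture of $R$ product measures, one for each sociability factor. We ask how many observations are needed to learn this distribution up to a relabeling of the nodes. That is enough to forecast the number of distinct entries at every future sample size.

Node activities may be arbitrary, but we assume that the distribution is at most a constant times the product of its marginals. The accuracy is fixed, and every mode has at least $R$ nodes. The two largest modes have sizes $D_2\le D_1\le RD_2$, with $D_2$ sufficiently large in terms of $R$.

Learning the entry probabilities takes order $RD_1$ observations. We prove that learning the model up to relabeling takes order $R\sqrt{D_1D_2}$ with three or more modes. With two modes it takes order $R^{2/3}D_1^{2/3}D_2^{1/3}$, up to a factor $(\log R)^{2/3}$. The lower bounds hold already for forecasting. Our estimator uses exhaustive search.

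## 1 Introduction

Multiway records, such as which reader rated which book in which month, fill a tiny part of the tensor that holds them. Tillinghast, Wang and Zhe (2021) model the positions of these records with hierarchical Gamma processes. Each node receives $R$ sociability factors, and the entry indices are drawn from a sum of $R$ product measures. They show that the fraction of present entries vanishes as the tensor grows. Wang et al. (2022) bound this fraction for a related process.

These results describe what a chosen prior generates. However, the motivation for the prior was that earlier models are misspecified, and this raises a statistical question. How sparse can a tensor be and still reveal the model behind it, including the way it will fill up?

The usual approach estimates the factors of every node and then reads off the model. It needs about $R$ observations per node of the largest mode. Yet neither an exchangeable model nor the number of distinct entries depends on which node carries which factors.

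We show that the model can be learned from fewer observations, and we determine how many. The table gives the orders of magnitude, for fixed accuracy and under the bounded dependence and size conditions of Section 3.

| Task | Two modes | Three or more modes |
|---|---|---|
| Entry probabilities (standard) | $RD_1$ | $RD_1$ |
| Model up to relabeling, or its growth curve | $R^{2/3}D_1^{2/3}D_2^{1/3}$, up to $(\log R)^{2/3}$ | $R\sqrt{D_1D_2}$ |

For a large square matrix, average degree about $R^{2/3}$ thus reveals the whole matrix up to permutations of rows and columns. Estimating its entries needs degree of order $R$. A third mode removes this saving in $R$, but a saving from unequal mode sizes remains.

The reason is that a community can sometimes be located in all modes but one before it can be located in all of them. The missing factors cannot be assigned to their nodes, but their empirical distribution can be found by deconvolution.

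## 2 Background

**Notation and Settings.** A tensor has $K\ge2$ modes of sizes $D_1\ge\dots\ge D_K$, and entries $\mathbf i=(i_1,\dots,i_K)$. We write $\|\cdot\|_1$ for the sum of absolute entries. For a probability tensor $P$, the marginal in mode $k$ is $P_k$. A relabeling $\sigma$ consists of one permutation per mode, and $P^\sigma$ is the relabeled tensor. The average of $f$ over a set $A$ of entries is $\langle f\rangle_A$, and its average over all entries is $\langle f\rangle$.

**Sparse Tensor Model.** Normalizing the rate measure of Tillinghast, Wang and Zhe gives

$$P=\sum_{r=1}^R\pi_r\,H^1_r\otimes\dots\otimes H^K_r, \tag{1}$$

where $\pi$ and the $H_r^k$ are probability vectors. Their finite model takes $\pi_r=1/R$. The sociability factors of node $j$ in mode $k$ are $H_1^k(j),\dots,H_R^k(j)$. We take finitely many nodes and treat $P$ as fixed and unknown. We study entry indices only, and not entry values.

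A *sample of size $n$* consists of independent counts $T(\mathbf i)\sim\mathrm{Poisson}(nP(\mathbf i))$. The expected number of distinct entries in a sample of size $t$ is the *growth curve*

$$F_P(t)=\sum_{\mathbf i}\bigl(1-e^{-tP(\mathbf i)}\bigr).$$

## 3 Model

### 3.1 Three Learning Tasks

Let $\mathcal P$ be the class of tensors (1) that have *bounded dependence*:

$$P(\mathbf i)\le L\prod_{k=1}^KP_k(i_k)\qquad\text{for all }\mathbf i. \tag{2}$$

This is the degree-corrected form of the usual bounded-graphon assumption. It does not restrict the marginals, and it requires no separation or identifiability of the factors.

We consider three losses:

$$\text{link: }\|\widehat P-P\|_1,\qquad \text{model: }\min_\sigma\|\widehat P^\sigma-P\|_1,\qquad \text{growth: }\sup_{t>0}\frac{|\widehat F(t)-F_P(t)|}{t}.$$

Let $n_{\rm link}$, $n_{\rm model}$ and $n_{\rm growth}$ be the infimal sample sizes at which some estimator has loss at most $\varepsilon$ with probability at least $2/3$, for every $P\in\mathcal P$.

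We may take $\widehat P\ge0$. Since $F_P$ is invariant under relabeling and $x\mapsto1-e^{-tx}$ is $t$-Lipschitz on $[0,\infty)$, we have $n_{\rm growth}\le n_{\rm model}\le n_{\rm link}$.

### 3.2 Sample Thresholds

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For $K\ge2$, $L\ge2$ and $0<\varepsilon\le10^{-3}$ there is $C=C(K,L,\varepsilon)$, and for each $R\ge2$ there is $D_0=D_0(K,L,\varepsilon,R)$, such that the statements below hold whenever $D_2\ge D_0$, $D_1\le RD_2$ and $D_K\ge R$.*

*(a) For every $K$,* $\;cRD_1\le n_{\rm link}\le CRD_1$.

*(b) If $K\ge3$, then*
$$cR\sqrt{D_1D_2}\le n_{\rm growth}\le n_{\rm model}\le CR\sqrt{D_1D_2}.$$

*(c) If $K=2$, then*
$$cR^{2/3}D_1^{2/3}D_2^{1/3}\le n_{\rm growth}\le n_{\rm model}\le C(R\log R)^{2/3}D_1^{2/3}D_2^{1/3}.$$

Part (a) is standard and is included for comparison. The upper bounds in (b) and (c) apply at once to all functionals of $P$ that are invariant under relabeling and $1$-Lipschitz in $\|\cdot\|_1$.

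The next result suggests that the additional saving for two modes has a computational price.

**Proposition 3.2.** *Fix $K=L=2$ and $R\ge2$. Let $D_2\to\infty$ with $D_1\le RD_2$ and $n\le cR\sqrt{D_1D_2}$. There are two priors on $\mathcal P$ under which $F_P(D_1D_2)/(D_1D_2)$ converges in probability to constants more than $0.004$ apart, and yet*

$$|\mathbb E_0f(T)-\mathbb E_1f(T)|=o(1)\,\bigl(\mathbb E_*f(T)^2\bigr)^{1/2}$$

*uniformly over polynomials $f$ of degree at most $\Delta$, for any $\Delta=o(D_2/\log D_2)$. Here $\mathbb E_0$ and $\mathbb E_1$ refer to the two priors, and $\mathbb E_*$ to the uniform tensor.*

The proofs are in the Appendix. All limits are taken as $D_2\to\infty$ with $K,L,\varepsilon,R$ fixed.

## 4 Algorithm

Put $\Psi=R\sqrt{D_1D_2}$ if $K\ge3$, and $\Psi=(R\log R)^{2/3}D_1^{2/3}D_2^{1/3}$ if $K=2$. Let $L_1=6^KL$. Choose $\eta\in(0,1)$ with $3L_1\sqrt\eta+4\eta\le\varepsilon/2$, and set $\delta=\eta/R$.

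We choose a large constant $C_2$ and then a larger one $C_1$. Both depend only on $K,L,\varepsilon$. By Poisson thinning, we divide the data into four independent batches of size $n=C_1\Psi$.

**Splitting.** Let $M_1=3D_1$, let $M_k=3D_2$ for $k\ge2$, and let $M=\prod_kM_k$. Replace a node of mode $k$ that occurs $N$ times in the first batch by $1+\lfloor NM_k/(3n)\rfloor$ copies. Add nodes of mass zero until mode $k$ has $M_k$ nodes. This is possible if the batch has at most $2n$ observations.

Send each later observation to a uniformly random copy, independently in each mode. The later batches then become samples from a split tensor $\widetilde P$, which still satisfies (1) and (2).

**Fitting.** A *box* $A=A_1\times\dots\times A_K$ has sides $s_k=|A_k|$ and volume $v=\prod_k(s_k/M_k)$. Put

$$\omega_k=\log\binom{M_k}{s_k}+\delta M_2,\qquad \omega_{-k}=\sum_{l\ne k}\omega_l .$$

We say that a box with $v\ge\delta$ has

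- *type $0$* if $nv\ge C_2\sum_l\omega_l$;
- *type $k$*, for $1\le k\le K$, if $nv\ge C_2\sqrt{M_k\omega_{-k}}$ and $s_k\ge C_2\omega_{-k}$.

Types depend only on the sides. For a box of type $0$ we use its count $T(A)$ in the second batch.

For sides of type $k$, consider any two boxes $B,B'$ in the other $K-1$ modes, both with sides $(s_l)_{l\ne k}$. Let $\mu=nv/s_k$ and $H=\lceil4L_1\mu\rceil$. For a node $j$ of mode $k$, let $Z_j$ be $T(\{j\}\times B)-T(\{j\}\times B')$, clipped to $[-H,H]$. Let $Z_j'$ be the same quantity in the third batch. Define

$$\widehat W=\frac1{s_k\mu^2}\sum_{j=1}^{M_k}Z_jZ_j',\qquad W_f=\frac1{s_k}\sum_{j=1}^{M_k}\bigl(\langle f\rangle_{\{j\}\times B}-\langle f\rangle_{\{j\}\times B'}\bigr)^2 .$$

Choose any sum $f$ of $R$ nonnegative rank-one tensors with $f\le L_1$ such that

$$\Bigl|\frac{T(A)}{nv}-\langle f\rangle_A\Bigr|\le\eta,\qquad \frac{W_f}8-\eta^2\le\widehat W\le2W_f+\eta^2 \tag{3}$$

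for all boxes $A$ of type $0$, and for all $k$, all sides of type $k$ and all pairs $B,B'$ as above. If splitting or fitting is impossible, return an arbitrary estimate.

The tensor $f$ need not be close to $M\widetilde P$. We use it only to group the nodes.

**Grouping.** The slices of $f$ in a given mode span a space of dimension at most $R$. With $\gamma=\eta\sqrt\delta/K$, we can therefore partition that mode into at most $(1+4L_1/\gamma)^R$ classes, so that slices in the same class differ by at most $\gamma$ in every entry. Let $\Pi_k$ average over classes in mode $k$, and put

$$Q=\Pi_2\cdots\Pi_K\quad(K\ge3),\qquad Q=\Pi_1+\Pi_2-\Pi_1\Pi_2\quad(K=2).$$

In both cases $Q$ is an orthogonal projection.

**Lemma 4.1.** *With probability at least $0.9-o(1)$, uniformly over $\mathcal P$, these steps succeed and $\|\widetilde P-Q\widetilde P\|_1\le\varepsilon/2$.*

**Deconvolution.** The tensor $Q\widetilde P$ is determined by the rates at which individual nodes interact with the classes of the other modes. Their number per node does not grow with $D_2$. We estimate these rate vectors from the fourth batch, up to their order, using the next lemma. Here $|\cdot|$ is the $\ell_1$ norm on $\mathbb R^q$.

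**Lemma 4.2.** *Fix $q$ and $\zeta>0$, and let $D$ be large enough. Let $J\le D$, and let $y_1,\dots,y_J\in\mathbb R_+^q$ satisfy $\sum_j|y_j|\le D$. From independent counts $N_{jl}\sim\mathrm{Poisson}(y_{jl})$ one can find $\widehat y_1,\dots,\widehat y_J\in\mathbb R_+^q$ with $\sum_j|\widehat y_j|\le D$ such that, with probability at least $1-\zeta$,*
$$\min_\sigma\sum_j|\widehat y_{\sigma(j)}-y_j|\le\zeta D .$$

Appendix C assembles $\widehat P$ from the estimated vectors.

**Complexity.** The fitting step has exponentially many constraints, and we do not claim an efficient implementation. Our proof also gives no explicit value of $D_0$.

## 5 Related Work

Sparse tensor processes (Tillinghast and Zhe, 2021; Tillinghast, Wang and Zhe, 2021) extend the random graphs of Caron and Fox (2017).

The link task for (1) is well studied. Jain and Orlitsky (2020) learn a $D\times D$ distribution of rank $R$ in polynomial time from $O(DR\log^2R)$ samples at fixed accuracy, and show that order $DR$ is necessary. Vandermeulen and Ledent (2021) and Tang et al. (2026) treat more modes. Huang et al. (2018) show that order $D$ samples are needed even to distinguish a matrix of rank two from the uniform one.

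Our model loss is a finite, multipartite analogue of the $\delta_1$ distance between graphons. The graphon estimators of Klopp, Tsybakov and Verzelen (2017) first estimate the labeled probabilities. We know of no earlier result that determines the dependence on $R$ of the model or growth task for (1).

For unstructured distributions, ignoring labels saves a logarithmic factor (Valiant and Valiant, 2011), and growth can be forecast up to sample size of order $n\log n$ (Orlitsky, Suresh and Wu, 2016). Raghunathan, Valiant and Zou (2017) treat several populations whose identities are observed. Lemma 4.2 is a qualitative statement of this known kind. In our problem the populations are latent, and Lemma 4.1 supplies substitutes for them.

The scale $\sqrt{D_1D_2}$ is known from recovering the smaller side of a bipartite model with two blocks (Feldman, Perkins and Vempala, 2015; Florescu and Perkins, 2016).

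Several tools are borrowed. Node splitting comes from Diakonikolas and Kane (2016), collision statistics from Batu et al. (2000), and scanning over submatrices from Butucea and Ingster (2013). The lower bounds use the conditional second moment method, as in Banks et al. (2016). For the low-degree framework, see Kunisky, Wein and Bandeira (2019).

## 6 Conclusion

Under bounded dependence and the size conditions of Theorem 3.1, we have found the sample size needed to learn a sparse tensor model up to relabeling. The answer is sharp up to constants for three or more modes. For two modes a factor $(\log R)^{2/3}$ remains. Draws from the hierarchical Gamma prior need not satisfy (2) with $L$ independent of $R$, and we leave open the thresholds without that assumption.

# Appendix

## A Proof of Lemma 4.1

We show that a slight truncation $p$ of $M\widetilde P$ satisfies (3). We deduce that $p-Qp$ has small average on every box of volume at least $\delta$. Nonnegativity of the factors then makes $p-Qp$ small in norm.

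**Step 1: truncation.** Let $d=n/D_1$. Since $D_1\le RD_2$, we have $d\ge C_1R^{1/3}/2$. The first batch has at most $2n$ observations with probability $1-o(1)$.

Call node $j$ of mode $k$ *bad* if each of its copies has marginal mass above $6/M_k$. If it was seen $N$ times, this forces $nP_k(j)>\max(2d,2N)$. By the Poisson lower tail bound, a given node is bad with probability at most $e^{-d/4}$.

Let $\beta$ be the mass of the entries that involve a bad node. Apply Markov's inequality twice. With probability at least $0.9$, we have $\beta\le20Ke^{-d/4}$, and the second and third batches together contain at most $40n\beta$ observations in such entries.

Since $n\le dRD_2$ and $R\le(2d)^3$, a large $C_1$ makes these bounds imply

$$\beta\le\eta,\qquad 40n\beta\le\delta M_2 . \tag{4}$$

Condition on the first batch. Let $p=0$ on entries that involve a bad node, and $p=M\widetilde P$ elsewhere. Then $p$ is a sum of $R$ nonnegative rank-one tensors, $\langle p\rangle\le1$, and $p\le L_1$ by (2). Deleting the observations that involve a bad node leaves *clean* counts, which are independent Poisson variables with means $np/M$.

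**Step 2: $p$ satisfies (3).** For a box of type $0$, the clean count has mean $nv\langle p\rangle_A\le L_1nv$. For large $C_2$, Bernstein's inequality bounds the probability of a deviation above $\eta nv/2$ by $2\exp(-\sum_l\omega_l)$. By (4), the deleted observations add at most $\delta M_2\le\eta nv/2$.

Now consider type $k$. Write $\omega=\omega_{-k}$ and $\xi_j=\langle p\rangle_{\{j\}\times B}-\langle p\rangle_{\{j\}\times B'}$. With clean counts, $Z_j$ is the clipped difference of two independent Poisson variables $X,X'$, which count $\{j\}\times(B\setminus B')$ and $\{j\}\times(B'\setminus B)$. Their means are at most $L_1\mu$ and differ by $\mu\xi_j$.

When the two means agree, $\mathbb EZ_j=0$. The derivative of $\mathbb EZ_j$ in the first mean is $\Pr(-H\le X-X'<H)$. By Markov's inequality, this lies in $[1/2,1]$ while both means are at most $L_1\mu$. Hence $\mu|\xi_j|/2\le|\mathbb EZ_j|\le\mu|\xi_j|$, and

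$$W_p/4\le\mathbb E\widehat W\le W_p .$$

Also $\mathbb EZ_j^2\le2L_1\mu+\mu^2\xi_j^2$ and $|\xi_j|\le L_1$, so

$$\sum_j\operatorname{Var}(Z_jZ_j')\le8L_1^2\mu^2M_k+2L_1^2\mu^4s_kW_p .$$

The products $Z_jZ'_j$ are independent and bounded by $H^2\le2+32L_1^2\mu^2$. Bernstein's inequality gives, except with probability $2e^{-3\omega}$,

$$|\widehat W-\mathbb E\widehat W|\le C(L_1)\left(\frac{\sqrt{M_k\omega}}{nv}+\sqrt{\frac{W_p\,\omega}{s_k}}+\frac\omega{s_k}+\frac{s_k\omega}{(nv)^2}\right).$$

Restoring one deleted observation changes $\sum_jZ_jZ_j'$ by at most $H$. There are at most $\delta M_2\le\omega$ of them, so the last two terms absorb their effect. By the definition of type $k$, the total error is at most $W_p/8+\eta^2$ when $C_2$ is large.

For given sides there are at most $\exp(\sum_l\omega_l-\delta M_2)$ boxes and at most $e^{2\omega}$ pairs $B,B'$. The number of side vectors is polynomial in $M_2$, and $\omega\ge\delta M_2$. A union bound shows that, on the event (4), $p$ satisfies (3) except with probability $o(1)$. In particular, a fitted tensor $f$ exists.

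**Step 3: every box with $v\ge\delta$ has a type.** Suppose $K\ge3$. Then $\omega_{-1}\le2KM_2$ and $nv\ge C_1\eta\sqrt{M_1M_2}/3$. If $s_1\ge2KC_2M_2$, the box has type $1$ for large $C_1$. Otherwise

$$\log\binom{M_1}{s_1}\le s_1\log\frac{eM_1}{s_1}\le2\sqrt{s_1M_1}\le2\sqrt{2KC_2M_1M_2},$$

and the box has type $0$ for large $C_1$. So only types $0$ and $1$ are needed.

Suppose $K=2$, and let $\ell=2+\log(1/\delta)$. Since $s_l\ge\delta M_l$, we have $\omega_l\le\ell s_l$. Let $k$ be a mode with the larger side. If $nv\ge2C_2\ell s_k$, the box has type $0$. Otherwise $v=s_1s_2/(M_1M_2)\ge\delta$ gives

$$\omega_{-k}\le\frac{2C_2\ell^2M_1M_2}{n},\qquad s_k\ge\frac{n\delta}{2C_2\ell}.$$

The box then has type $k$, provided that

$$n^3\delta^2\ge2C_2^3\ell^2M_1^2M_2,\qquad n^2\delta\ge4C_2^3\ell^3M_1M_2 .$$

Our choice of $n$ gives

$$n^3\delta^2=C_1^3\eta^2(\log R)^2D_1^2D_2,\qquad n^2\delta\ge C_1^2\eta R^{1/3}(\log R)^{4/3}D_1D_2 .$$

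As $\ell\le C(\eta)\log R$, both requirements hold with $C_1$ independent of $R$.

**Step 4: the residual is small on boxes.** Let $\sigma$ be a relabeling that preserves all classes. Then $|f^\sigma-f|\le K\gamma=\eta\sqrt\delta$. Recall that both $p$ and $f$ satisfy (3).

If $A$ has type $0$, so does $\sigma A$, and $|\langle p\rangle_A-\langle p\rangle_{\sigma A}|\le5\eta$.

If $A$ has type $k$ and $\sigma$ fixes mode $k$, take $B=\prod_{l\ne k}A_l$ and $B'=\sigma B$. Then $W_f\le(M_k/s_k)\eta^2\delta\le\eta^2$. By (3), $\widehat W\le3\eta^2$, and so $W_p\le32\eta^2$. The Cauchy–Schwarz inequality gives

$$|\langle p\rangle_A-\langle p\rangle_{\sigma A}|=\Bigl|\frac1{s_k}\sum_{j\in A_k}\xi_j\Bigr|\le\sqrt{W_p}\le6\eta .$$

Let $E=p-Qp$. The operator $\Pi_k$ is the average over all class-preserving permutations of mode $k$. For $K\ge3$, averaging over modes $2,\dots,K$ therefore gives $|\langle E\rangle_A|\le6\eta$. For $K=2$, $\langle E\rangle_A$ is an average of the expressions

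$$\langle p\rangle_{A_1\times A_2}-\langle p\rangle_{\sigma_1A_1\times A_2}-\langle p\rangle_{A_1\times\sigma_2A_2}+\langle p\rangle_{\sigma_1A_1\times\sigma_2A_2}.$$

Whatever the type of $A$, these four terms form two differences of the kind just bounded. In all cases,

$$|\langle E\rangle_A|\le12\eta\qquad\text{whenever }v(A)\ge\delta . \tag{5}$$

**Step 5: the residual is small in norm.** Write $p=\sum_{r}u_r^1\otimes\dots\otimes u_r^K$ with $u_r^k\ge0$. Let $\Omega_r=\prod_k[0,\max u_r^k)$, and for $z\in\Omega_r$ let $A(r,z)=\prod_k\{j:u_r^k(j)>z_k\}$. Then

$$p=\sum_{r=1}^R\int_{\Omega_r}\mathbf 1_{A(r,z)}\,dz .$$

The measure of $\Omega_r$ is the largest entry of the $r$th term, so it is at most $L_1$. Since $Q$ is an orthogonal projection,

$$\langle E^2\rangle=\langle Ep\rangle=\sum_r\int_{\Omega_r}v(A(r,z))\,\langle E\rangle_{A(r,z)}\,dz .$$

By (5), boxes of volume at least $\delta$ contribute at most $12\eta\langle p\rangle$. Since $|E|\le2L_1$, the other boxes contribute at most $RL_1\cdot\delta\cdot2L_1=2L_1^2\eta$. Thus $\langle|E|\rangle\le3L_1\sqrt\eta$.

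Finally, $\|\widetilde P-p/M\|_1=\beta$, and the map $X\mapsto X-QX$ has norm at most $4$ on $\ell_1$. So $\|\widetilde P-Q\widetilde P\|_1\le3L_1\sqrt\eta+4\eta\le\varepsilon/2$. ∎

## B Proof of Lemma 4.2

For $z\in\mathbb Z_{\ge0}^q$, let $\phi_z(y)=\prod_le^{-y_l}y_l^{z_l}/z_l!$. Return any array $\widehat y$ that satisfies the mass constraint and

$$\sup_z\Bigl|\sum_j\bigl(\mathbf 1\{N_j=z\}-\phi_z(\widehat y_j)\bigr)\Bigr|\le D^{2/3},\qquad\sum_{j,l}\bigl(\sqrt{N_{jl}}-\sqrt{\widehat y_{jl}}\bigr)^4\le\frac{8qD}\zeta . \tag{6}$$

Return zero if there is no such array.

**Step 1: the true array is feasible.** The variances of the sums in the first condition add up, over $z$, to at most $D$. That condition therefore fails with probability at most $D^{-1/3}$.

For $N\sim\mathrm{Poisson}(y)$ and $y>0$,

$$\mathbb E(\sqrt N-\sqrt y)^4\le\min\{\mathbb E(N-y)^2,\ y^{-2}\mathbb E(N-y)^4\}\le4 .$$

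So the second condition fails with probability at most $\zeta/2$.

**Step 2: any two feasible arrays $y,y'$ are close.** By Kantorovich duality, it suffices to show that $\sum_j(\psi(y_j)-\psi(y_j'))=o(D)$, uniformly over feasible pairs and over $1$-Lipschitz $\psi$ with $\psi(0)=0$.

Fix $b\ge1$. Let $\chi$ be the cutoff that is $1$ for $|y|\le b$, is $0$ for $|y|\ge2b$, and is linear in $|y|$ between. The function $(1-\chi)\psi$ is $4$-Lipschitz. It contributes only for indices in $S=\{j:\max(|y_j|,|y_j'|)>b\}$, and $|S|\le2D/b$. By Hölder's inequality and (6),

$$\sum_{j\in S}|y_j-y_j'|\le(q|S|)^{1/4}\Bigl(\sum_{j,l}(\sqrt{y_{jl}}-\sqrt{y'_{jl}})^4\Bigr)^{1/4}(4D)^{1/2}=O_{q,\zeta}(Db^{-1/4}).$$

The functions $\chi\psi$ form a relatively compact subset of $C_0(\mathbb R_+^q)$. The span of the $\phi_z$ is dense in this space. Indeed, if a finite signed measure annihilates every $\phi_z$, then all derivatives of its Laplace transform vanish at $(1,\dots,1)$, so the measure is zero.

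Hence finitely many fixed linear combinations of the $\phi_z$ approximate all the $\chi\psi$ to any given accuracy. By the first condition in (6), the contribution of $\chi\psi$ is $o(D)$ uniformly. Choosing $b$ large and then $D$ large completes the proof. ∎

## C Upper Bounds in Theorem 3.1

**Parts (b) and (c).** Work on the event of Lemma 4.1. Let $U_S$ be the uniform distribution on a class $S$. For $K\ge3$,

$$Q\widetilde P=\sum_{S_2,\dots,S_K}\widetilde P(\,\cdot\times S_2\times\dots\times S_K)\otimes U_{S_2}\otimes\dots\otimes U_{S_K}.$$

For $K=2$ the same formula gives $\Pi_2\widetilde P$. The symmetric formula gives $\Pi_1\widetilde P$, and applying $\Pi_1$ to the first factors of $\Pi_2\widetilde P$ gives $\Pi_1\Pi_2\widetilde P$.

Merge the copies of each node and discard the padding. This operation contracts $\|\cdot\|_1$ and maps $\widetilde P$ to $P$. We obtain

$$\Bigl\|P-\sum_{l=1}^q\pm\,x_l^1\otimes\dots\otimes x_l^K\Bigr\|_1\le\varepsilon/2 .$$

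The signs are known. After adding zero terms, $q$ depends only on $K,L,\varepsilon,R$. Each $x_l^k\in\mathbb R_+^{D_k}$ has mass at most one, and is either known or the image of $\widetilde P$ under a known substochastic map.

Since $n\ge D_1$, we can thin the fourth batch into $Kq$ independent samples of size $D_1/(Kq)$. Applying the known maps, or simulating when the vector is known, yields independent Poisson counts with means $D_1x_l^k(j)/(Kq)$.

Apply Lemma 4.2 in each mode with $D=D_1$, and rescale. With probability at least $1-K\zeta$, we get vectors $\widehat x_l^k$ of mass at most $Kq$ that satisfy $\sum_l\|\widehat x_l^k-x_l^k\|_1\le Kq\zeta$ after one permutation per mode.

Let $\widehat P$ be the positive part of $\sum_l\pm\,\widehat x_l^1\otimes\dots\otimes\widehat x_l^K$. By telescoping each product, its model loss is at most $\varepsilon/2+K(Kq)^K\zeta$. A small $\zeta$ finishes the proof.

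**Part (a).** Covering each simplex in (1) gives an $\varepsilon/6$-net $\mathcal N$ with $\log|\mathcal N|=O(KRD_1\log(K/\varepsilon))$. With probability at least $0.9$, the minimum distance estimator over $\mathcal N$ has error at most three times the distance from $P$ to $\mathcal N$, plus $O(\sqrt{\log|\mathcal N|/n})$ (Devroye and Lugosi, 2001). This gives $n_{\rm link}\le CRD_1$. ∎

## D Lower Bounds in Theorem 3.1 and Proof of Proposition 3.2

### D.1 Two Indistinguishable Blocks

Let $\nu_0$ be uniform on $\{\pm1/\sqrt2\}$. Let $\nu_1$ give mass $1/2$ to $0$ and mass $1/4$ to each of $\pm1$. Both laws are symmetric with variance $1/2$.

Fix an integer $h\ge1$ and $a\in\{0,1\}$. A *block* has mode-1 nodes $(j,s)\in[J]\times\{\pm1\}$ and mode-2 nodes $(i,s')\in[I]\times\{\pm1\}$. Independently draw $x_i$ uniformly from $\{\pm1\}^h$, $\tau_j$ uniformly from $[h]$, and $y_j$ from $\nu_a$. Put

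$$g\bigl((j,s),(i,s')\bigr)=s\,y_j\cdot s'\,x_i(\tau_j).$$

Given $g$, observe independent Poisson counts with means $\lambda(1+g)$. Call their unconditional law $\mathbb P_a$, and let $\mathbb P_*$ be their law when $g=0$.

**Lemma D.1.** *Let $I,J\to\infty$ with $h$ fixed and $\lambda^2IJ\le h^2/512$.*

*(i) If $\lambda I\le1/8$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

*(ii) If $\lambda I=O(1)$ and $\Delta\log J=o(I)$, then $|\mathbb E_0f-\mathbb E_1f|=o(1)(\mathbb E_*f^2)^{1/2}$ uniformly over polynomials $f$ of degree at most $\Delta$.*

*Proof.* Draw $g$ and $g'$ independently, using $\nu_a$ and $\nu_b$. Define the $h\times h$ matrix $X=\sum_ix_ix_i'^{\top}$ and the overlap

$$Z=\lambda\sum gg'=4\lambda\sum_jy_jy_j'X(\tau_j,\tau_j').$$

Under $\mathbb P_*$, the likelihood ratios of $g$ and $g'$ have inner product $e^Z$. Let $\theta=16\lambda^2IJ/h^2\le1/32$. By passing to subsequences, we may assume that $\theta$ converges.

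**Step 1: the limit of $Z$.** The matrix $X/\sqrt I$ converges in law to a standard Gaussian matrix. Given $X$, the variable $Z$ is a sum of independent symmetric terms. Each is bounded by $4\lambda\max|X|$, which tends to zero in probability. Their total variance is $\theta\|X\|_F^2/(4I)$. By the central limit theorem, $Z$ converges in law to a limit that does not depend on $(a,b)$.

**Step 2: an exponential moment.** Let $\mathcal G_1$ be the event that $\|\sum_ix_ix_i^\top\|_{\rm op}\le2I$. Let $\mathcal G_2$ be the event that $8\lambda\max|X|\le1$. Since $\cosh z\le1+z^2$ for $|z|\le1$, on $\mathcal G_2$ we have

$$\mathbb E[e^{\pm2Z}\mid x,x']\le\bigl(1+64\lambda^2\|X\|_F^2/h^2\bigr)^J\le\exp\bigl(\|X\|_F^2/(8I)\bigr).$$

On $\mathcal G_1$, averaging over the signs $x'$ gives $\mathbb E[e^{\operatorname{tr}(\Gamma^\top X)}\mid x]\le e^{I\|\Gamma\|_F^2}$ for every matrix $\Gamma$. Integrate this over $\Gamma$ with independent $N(0,1/(4I))$ entries. We get $\mathbb E[e^{\|X\|_F^2/(8I)}\mid x]\le2^{h^2/2}$, and therefore

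$$\mathbb E\bigl[e^{2|Z|};\,\mathcal G_1\cap\mathcal G_2\bigr]\le2^{1+h^2/2}. \tag{7}$$

By Hoeffding's inequality and $\lambda I=O(1)$, the event $\mathcal G_1\cap\mathcal G_2$ fails with probability $e^{-\Omega(I)}$.

**Step 3: part (i).** Here $\mathcal G_2$ always holds, because $\max|X|\le I$. Let $\Lambda_a$ be the likelihood ratio of $g$, multiplied by $\mathbf 1_{\mathcal G_1}$ and averaged over the prior with $\nu_a$. Then

$$\mathbb E_*[\Lambda_a\Lambda_b]=\mathbb E[e^Z;\mathcal G_1\cap\mathcal G_1'],$$

where $\mathcal G_1'$ is the same event for $x'$. By Step 1 and the uniform integrability from (7), these four expectations have the same finite limit. Hence $\mathbb E_*(\Lambda_0-\Lambda_1)^2\to0$. Since $\Pr(\mathcal G_1)\to1$, part (i) follows.

**Step 4: part (ii).** Expand the likelihood ratios of $\mathbb P_a$ and $\mathbb P_b$ in Charlier polynomials. Their projections onto degree at most $\Delta$ have inner product $\mathbb E\sum_{l\le\Delta}Z^l/l!$.

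The sum is at most $(1+4\lambda IJ)^\Delta=e^{o(I)}$ in absolute value, so the complement of $\mathcal G_1\cap\mathcal G_2$ contributes $o(1)$. The sum is also at most $e^{|Z|}$ in absolute value, and it is equicontinuous in $Z$ on bounded sets as $\Delta$ varies.

By Step 1 and (7), the four inner products differ by $o(1)$. The two projections are therefore $o(1)$ apart in $L^2(\mathbb P_*)$, which is part (ii). ∎

### D.2 Embedding the Blocks

Let $R'=\lfloor R/2\rfloor$ and $J=\lfloor D_1/2\rfloor$.

**Two modes.** Take positive integers $m,h$ with $mh\le R'$, and let $I=\lfloor D_2/(2m)\rfloor$. Divide mode 2 into $m$ groups of $2I$ nodes. Place an independent block between mode 1 and each group, all using $\nu_a$. Leftover nodes of mode 2 join the first group with $x=0$, and a leftover node of mode 1 has $y=0$. Set

$$P=\frac{1+g}{D_1D_2}.$$

The signs $s,s'$ make both marginals uniform, so (2) holds with $L=2$. For each group and each value of $\tau_j$, apply the identity

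$$1+uw=\tfrac12(1+u)(1+w)+\tfrac12(1-u)(1-w).$$

It writes $P$ as a sum of $2mh\le R$ nonnegative rank-one terms. Thus $P\in\mathcal P$.

At $t=D_1D_2$, the law of large numbers gives

$$F_P(t)/t\to1-e^{-1}\,\mathbb E_{y\sim\nu_a}\cosh y\quad\text{in probability}. \tag{8}$$

The two limits differ by

$$e^{-1}\Bigl(\frac{1+\cosh1}2-\cosh\frac1{\sqrt2}\Bigr)>0.004>2\varepsilon .$$

With $\lambda=n/(D_1D_2)$, Lemma D.1(i) applies to each block as soon as

$$n\le\min\Bigl\{\frac{mD_1}4,\ \frac{h\sqrt{mD_1D_2}}{12}\Bigr\}. \tag{9}$$

Choose $m=\lceil(R'^2D_2/D_1)^{1/3}\rceil$ and $h=\lfloor R'/m\rfloor$. Since $D_2\le D_1\le RD_2$, we have $m\le R'$, and each rounding changes its argument by a factor of at most two. Both terms in (9) are then at least an absolute constant times $R^{2/3}D_1^{2/3}D_2^{1/3}$.

For fixed $R$ there are finitely many pairs $(m,h)$ and boundedly many independent blocks. So the two laws of the whole sample have total variation distance $o(1)$. By (8), a successful growth estimator would distinguish them with both error probabilities at most $1/3+o(1)$. This is impossible, which proves the lower bound in (c).

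For Proposition 3.2, take $m=1$ and $h=R'$ instead. If $n\le R'\sqrt{D_1D_2}/12$, then Lemma D.1(ii) applies, and (8) still holds.

**Three or more modes.** Give $R'$ nodes of mode 3 mass $1/R'$ each, and put a point mass in every later mode. On each of these $R'$ slices, use an independent copy of the matrix above with $m=h=1$. This tensor has at most $2R'$ factors and satisfies (2) with $L=2$.

Each slice receives a sample of size $n/R'$. By (9), the two priors are indistinguishable when $n\le R'\sqrt{D_1D_2}/12$. The limit (8) now holds at $t=R'D_1D_2$. This proves the lower bound in (b).

**The link task.** Use $2R'$ nodes $(r,s')$ of mode 2 and point masses in any later modes. Let

$$P\bigl((j,s),(r,s')\bigr)=\frac{1+ss'y_{jr}}{4JR'},$$

with independent uniform signs $y_{jr}$. Again $P\in\mathcal P$.

If $n\le JR'/2$, then with probability $1-o(1)$ at least half of the pairs $(j,r)$ have no observation. Given the data, their signs remain independent and uniform. Changing one sign moves $P$ by $2/(JR')$ in $\|\cdot\|_1$. Each such pair therefore contributes error at least $1/(JR')$ with conditional probability at least $1/2$, independently of the others.

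The link loss of any estimator thus exceeds $1/5$ with probability $1-o(1)$. This proves the lower bound in (a). ∎
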